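# On the Number of Distinct Degrees in Irregular Graphs for Verification-Based Recovery in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many distinct variable degrees an irregular sensing graph needs. We work with the standard random ensembles and call recovery successful if the fraction of unverified non-zero elements vanishes asymptotically. We treat the node-based SBB algorithm as the compression ratio tends to zero, and the Genie algorithm (erasure decoding of LDPC codes) at a fixed signal density. Let $\delta$ be the relative gap to the fewest measurements these ensembles allow, and let $L=\ln(1/\delta)$. In both settings, we construct right-regular ensembles with gap at most $\delta$, average variable degree $O(L)$ and $(1+o(1))L^2/(2\pi^2)$ distinct variable degrees. The classical capacity-achieving sequences use a power of $1/\delta$. We prove that our number is optimal, including the constant and over all check degree distributions, provided that the average variable degree is at most $\exp(L/\ln^2L)$. Without this proviso, we prove a lower bound of order $L$. We also show that, at any compression ratio, a design with bounded average variable degree can be reduced to $O(L^2)$ variable degrees at the cost of a factor $1+\delta$ in measurements and edges.

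## I. Introduction

Suppose that a signal $\boldsymbol v\in\mathbb R^n$, a fraction $\alpha$ of whose elements are non-zero, is observed through $m<n$ linear measurements. A sparse measurement matrix is conveniently viewed as a bipartite graph, the *sensing graph*. *Verification-based* (VB) algorithms [1], [2] recover the signal by applying local rules on this graph. We study the node-based algorithm known as SBB, together with the Genie benchmark, which is given the support of the signal [3].

In [4], Eftekhari, Banihashemi and Lambadaris optimized irregular degree distributions for SBB. To keep the search manageable, they allowed at most four distinct degrees, and they found that two did almost as well. With average variable degree 4 and check degree 5, the success thresholds for one, two and up to four variable degrees were $0.4225$, $0.5318$ and $0.5319$. This raises the question of how the best possible performance depends on the number of distinct degrees.

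The closest earlier work concerns the erasure channel. The heavy-tail and right-regular sequences [5]–[7] approach capacity by truncating a power series, and their number of degrees grows as a power of $1/\delta$. Saeedi and Banihashemi [8] lowered the count by using a shorter run of consecutive degrees and one large degree. The *size* of the degrees near capacity is studied in [9], [10]. For their *number*, we know of no earlier polylogarithmic construction and no lower bound. For VB recovery, the limit of vanishing compression ratio was studied on regular graphs in [11], and verification by two equal checks was studied for Raptor codes in [12].

In this paper, we show that the answer is $(1+o(1))L^2/(2\pi^2)$, where $L=\ln(1/\delta)$, among ensembles with average variable degree at most $\exp(L/\ln^2L)$. This holds for Genie at each fixed density and for SBB in the limit of vanishing compression ratio. For SBB at a fixed compression ratio, we obtain an upper bound only.

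The methods come from approximation theory. Root-exponential convergence goes back to Newman [13], whose product and integral estimate underlie our lower bound. See [14] for the sharp rate in rational approximation and [15] for exponential sums. Our degrees follow the tapered spacing explained in [16]. Two further difficulties arise here. First, degrees are integers, and rounding the nodes of a quadrature rule spoils its accuracy. We use multiples of perfect powers instead. Second, the function to be approximated depends on the check distribution, which the designer can adapt to the variable degrees. We show that, under the stated bound on the average degree, this freedom does not change the leading term.

## II. Sensing Graphs and Input Signals

Let $\lambda(u)=\sum_{d\ge1}\lambda_du^d$ and $\rho(u)=\sum_{d\ge1}\rho_du^d$ be polynomials whose coefficients are the fractions of variable and check nodes of degree $d$. The average degrees are $\bar d_v$ and $\bar d_c$, and we assume $\bar d_c>1$. The graph is drawn uniformly with these degrees, so $m/n=\bar d_v/\bar d_c$. It is *right-regular* if all checks have the same degree. We write $D(\lambda)$ for the number of non-zero coefficients of $\lambda$.

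The edge-perspective distributions are $\hat\lambda=\lambda'/\bar d_v$ and $\hat\rho=\rho'/\bar d_c$. Thus $\int_0^1\hat\lambda=1/\bar d_v$ and $\int_0^1\hat\rho=1/\bar d_c$. Any polynomial with non-negative coefficients summing to one can serve as $\hat\lambda$.

All edge weights are one. Signal elements are independent. Each is zero with probability $1-\alpha$ and is otherwise drawn from a continuous distribution, where $0<\alpha<1$. Almost surely, two checks then have equal values only if they have the same non-zero neighbors.

## III. Recovery Algorithms and Verification Rules

Once a variable is verified, it is subtracted from its checks and deleted. SBB repeatedly applies three rules [3], [4].

- **Zero check node (ZCN):** The neighbors of a check of value zero are set to zero.
- **Degree one check node (D1CN):** A check with one remaining neighbor gives its value to that neighbor.
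- **Equal check nodes (ECN):** If several checks share a non-zero value, variables adjacent to some but not all of them are set to zero. If the checks have a unique common neighbor, it receives the shared value.

Genie deletes all zero elements in advance and applies D1CN. It is the peeling decoder for erasure probability $\alpha$.

Let $\alpha^{(\ell)}$ be the limit, as $n\to\infty$, of the probability that an element is non-zero and unverified after $\ell$ iterations. As in [4], an algorithm is *successful at $\alpha$* if $\alpha^{(\ell)}\to0$.

## IV. Asymptotic Analysis

We need a shorter description of SBB than the recursions of [3], [4]. The two lemmas of this section are proved in Appendix I.

**Lemma 1.** *Start from $w=x=z=1$. At each step, compute*
$$y=\hat\rho(1-\alpha x),\qquad q=\hat\rho\big(1-\alpha x-(1-\alpha)z\big),\qquad \kappa=y+\alpha(x-w)\hat\rho'(1-\alpha x),$$
*and update*
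$$w\leftarrow\hat\lambda(1-y),\qquad x\leftarrow\hat\lambda(1-y)+(y-q)\hat\lambda'(1-y),\qquad z\leftarrow\hat\lambda(1-\kappa).\tag{1}$$
*SBB is successful if and only if $x\to0$. The update is non-decreasing in each coordinate on $\{0\le w\le x\le1,\ 0\le z\le1\}$.*

For Genie, the same criterion holds with the standard recursion $x\leftarrow\hat\lambda(1-y)$ [5]. For either algorithm, success forces $\hat\lambda(0)=0$.

For SBB, define the best oversampling ratio at vanishing compression ratio by
$$R(\lambda)=\lim_{d\to\infty}\ \inf\Big\{\frac{\bar d_v}{\alpha\bar d_c}:\ \bar d_c\ge d,\ \text{SBB is successful at }\alpha\text{ over }(\lambda,\rho)\Big\},$$
where the infimum is over $\rho$ and $\alpha$. We consider two settings.

- **(G)** The density $\alpha$ is fixed. We call $\lambda$ *$\delta$-optimal* if Genie is successful at $\alpha$ for some $\rho$ with $\bar d_v/\bar d_c\le(1+\delta)\alpha$. Put $t=1$, $a=\alpha$ and $f(y)=\hat\lambda(1-y)$.
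- **(S)** We call $\lambda$ *$\delta$-optimal* if $R(\lambda)\le2(1+\delta)$. Put $t=2$, $a=0$ and $f(y)=\hat\lambda(1-y)+y\hat\lambda'(1-y)$.

Let $\phi(\tau)=(1-e^{-a\tau})/a$, with $\phi(\tau)=\tau$ when $a=0$. The next lemma is a form of the usual area argument [6], [7].

**Lemma 2.** *In either setting, no $\lambda$ is $\delta$-optimal with $\delta<0$. If $\lambda$ is $\delta$-optimal, there is a non-constant Laplace transform $G$ of a probability measure on $[0,\infty)$ with the following property. Define $\tau(s)$ by $G(\tau(s))=e^{-s}$, with $\tau(s)=\infty$ if there is no solution. Then $h(y)=\phi(\tau(-\ln y))$ satisfies*
$$f\le h\ \text{ on }(0,1),\qquad \int_0^1(h-f)\le\delta':=\frac{t\delta}{\bar d_v}\le\delta.\tag{2}$$

## V. The Number of Distinct Degrees

Theorem 1 simplifies a given design at any compression ratio. Theorems 2 and 3 give the construction and the lower bound in settings (G) and (S). They are proved in Appendices II–IV. Throughout, $L=\ln(1/\delta)$. The letter $C$ denotes positive constants that may change from line to line. They are absolute, except that in setting (G) they may depend on $\alpha$.

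**Theorem 1.** *Suppose that SBB or Genie is successful at $\alpha$ over $(\lambda,\rho)$, and let $0<\delta\le1/2$. There is a distribution $\lambda^\circ$ with average degree at most $(1+\delta)\bar d_v$ and*
$$D(\lambda^\circ)\le8\bar d_v+C\ln^2(\bar d_v/\delta)$$
*such that the same algorithm is successful at $\alpha$ over $(\lambda^\circ,\rho)$.*

**Theorem 2.** *In settings (G) and (S), for all sufficiently small $\delta>0$, there is a $\delta$-optimal $\lambda$ with $\bar d_v\le CL$ and*
$$D(\lambda)\le\frac{L^2}{2\pi^2}+CL^{1.9}.$$
*Right-regular graphs suffice to attain this gap.*

**Theorem 3.** *In settings (G) and (S), for all sufficiently small $\delta>0$, every $\delta$-optimal $\lambda$ satisfies*
$$D(\lambda)\ge\frac{L^2}{2\pi^2}-CL\,\ln L\,\ln(2\bar d_v)\qquad\text{and}\qquad D(\lambda)\ge\frac LC.$$

**Corollary.** *In settings (G) and (S), let $D_{\min}$ be the least number of degrees in a $\delta$-optimal distribution with $\bar d_v\le\exp(L/\ln^2L)$. As $\delta\to0$,*
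$$D_{\min}=(1+o(1))\frac{\ln^2(1/\delta)}{2\pi^2},\qquad\text{that is,}\qquad\delta=e^{-(\pi+o(1))\sqrt{2D_{\min}}}.$$

In setting (G), $\delta$ is a constant multiple of the gap between design rate and capacity, so the corollary also applies to LDPC ensembles on the binary erasure channel. The second bound of Theorem 3 shows that no fixed number of variable degrees closes the gap in either setting, however many edges and check degrees are allowed.

We do not determine $D_{\min}$ without the bound on $\bar d_v$. The results are asymptotic in $\delta$ and do not predict the thresholds for two or four degrees. The lower bounds concern the ensembles of Section II, and not structured graphs such as spatially coupled ones [17].

## Appendix I: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

The state of a variable after $\ell$ iterations depends on a bounded neighborhood. Hence $\alpha^{(\ell)}$ can be computed on the Galton–Watson tree that is the local limit of the ensemble.

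Given a set $U$ of variables, call a non-zero member *alone* in a check if it is the only non-zero member of $U$ adjacent to that check. Call $U$ a *stopping set* if:

1. every check adjacent to $U$ has at least two neighbors in $U$, at least one of them non-zero;
2. every non-zero member of $U$ is alone in at most one check.

The variables that are never verified form a stopping set, since otherwise a rule would eventually apply. Conversely, no member of a stopping set is ever verified. To see this, consider the first such verification. Condition 1 excludes ZCN and D1CN. On a tree, checks with a common non-zero value contain a single unverified non-zero variable $v$, shared by all of them. If one of these checks is adjacent to $U$, condition 1 gives $v\in U$. Then $v$ violates condition 2, which excludes ECN.

Now truncate the subtree below a variable $v$ at a given generation of variables. Consider sets $U\ni v$ that satisfy both conditions in this subtree. If such a set exists, say that $v$ has type $x$ if it is non-zero, and type $z$ if it is zero. Say that a non-zero $v$ also has type $w$ if $U$ can be chosen so that $v$ is alone in no child check. Let $w,x,z$ denote the probabilities of these types, conditional on whether $v$ is zero. At depth zero, they equal one.

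Consider a child check of $v$.

- If $v$ is non-zero, it can avoid being alone in this check exactly when the check has a child of type $x$. This has probability $1-y$.
- If $v$ is non-zero and there is no such child, condition 1 can be met exactly when there is a child of type $z$. This case has probability $y-q$.
- If $v$ is zero, the check needs two children of type $x$ or one of type $w$. This has probability $1-\kappa$.

Different child checks are independent, which gives (1). By compactness, the root lies in a stopping set of the whole tree exactly when it does so at every depth. Therefore
$$\lim_\ell\alpha^{(\ell)}=\alpha\big[\lambda(1-y)+(y-q)\lambda'(1-y)\big],$$
evaluated at the limit of (1). If $\lim x>0$, then $y<1$ and this is positive. If $x\to0$, then $y=1$ and $\lambda_1=0$, so it vanishes.

Finally, $y,q,\kappa$ are non-increasing in $w,x,z$. In particular, $\partial\kappa/\partial x=-\alpha^2(x-w)\hat\rho''(1-\alpha x)\le0$. The new $x$ is non-increasing in $q$, and its derivative in $y$ is $-(y-q)\hat\lambda''(1-y)\le0$. This proves monotonicity. ∎

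### B. Proof of Lemma 2

The function $f$ is an average of the probabilities $\Pr[\mathrm{Bin}(j,y)<t]$, so $0<f\le1$ on $[0,1)$. Since $\hat\lambda(0)=0$, we have $\int_0^1f=t/\bar d_v$. It thus suffices to find $G$ with $h\ge f$ and $\int_0^1h\le(1+\delta)t/\bar d_v$.

In setting (G), take $G(\tau)=\hat\rho(e^{-\alpha\tau})$. Success and monotonicity give $f(\hat\rho(1-\alpha x))\le x$ for $0<x\le1/\alpha$. Hence $f\le h$. Also,
$$\int_0^1h=\int_0^{1/\alpha}\hat\rho(1-\alpha x)\,dx=\frac1{\alpha\bar d_c}\le\frac{1+\delta}{\bar d_v}.$$

In setting (S), take successful pairs $(\rho_i,\alpha_i)$ with $\bar d_c\to\infty$ and $\bar d_v/(\alpha_i\bar d_c)\to R(\lambda)$. By (1), Genie is also successful, so the preceding argument gives $\alpha_i\le\bar d_v/\bar d_c\to0$. By Helly's theorem, a subsequence of $\hat\rho_i(e^{-\alpha_i\tau})$ converges to the Laplace transform $G$ of a measure of mass at most one. The convergence is locally uniform on $\tau>0$, and so is that of the derivatives. Thus
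$$\hat\rho_i(1-\alpha_ix)\to G(x),\qquad\alpha_i\hat\rho_i'(1-\alpha_ix)\to-G'(x).$$
Fatou's lemma gives $\int_0^\infty G\le R(\lambda)/\bar d_v$. The measure therefore has no atom at zero, and $G(x)-xG'(x)<1$ for $x>0$.

Suppose that $f(G(x))>x$ for some $x\in(0,1)$. Put $z_0=\frac12\hat\lambda(1-G(x)+xG'(x))>0$. At the state $(0,x,z_0)$, we have $\kappa\to G(x)-xG'(x)$ and, for large $i$,
$$q\le\hat\rho_i(1-z_0/2)\le\frac2{z_0\bar d_c}\to0.$$
So for large $i$, (1) decreases no coordinate of this state. By monotonicity, the iterates from $(1,1,1)$ stay above it, contradicting success.

Hence $f(G(x))\le x$ for all $x>0$. Letting $x\to0$ gives $G(0+)=1$. Then $h=G^{-1}\ge f$ and $\int_0^1h=\int_0^\infty G\le2(1+\delta)/\bar d_v$. ∎

## Appendix II: Proof of Theorem 1

Write $p\preceq\tilde p$ if $p\le\tilde p$ and $p'\le\tilde p'$. The interval is $[0,1)$ unless another is named.

**Lemma 3.** *Let $J\ge2$ be even, and let $P$ have non-negative coefficients and exponents in $[J,2J)$. For each integer $r\ge1$, there is such a polynomial $P^\circ$ with at most $r$ terms, $P^\circ(1)=P(1)$ and*
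$$\pm(P^\circ-P)\preceq20\cdot2^{-r}P(1)\,u^{J/2}.$$

*Proof.* View the coefficients as a measure on the exponents. By Carathéodory's theorem, a non-negative measure on at most $r$ of these exponents has the same moments of orders $0,\dots,r-1$.

Fix $0<u<1$, and let $\psi(\xi)$ be $u^\xi$ or $\xi u^{\xi-1}$. On the disc $|\xi-3J/2|\le J$, we have $|\psi(\xi)|\le5\psi(J/2)$. The Taylor polynomial of degree $r-1$ at $3J/2$ therefore approximates $\psi$ on $[J,2J)$ within $10\cdot2^{-r}\psi(J/2)$. The two measures integrate this polynomial equally. ∎

To prove Theorem 1, put $\epsilon=\delta/8$. Delete from $\hat\lambda$ the terms belonging to degrees above $\bar d_v/\epsilon$, and call the result $p_1$. By Markov's inequality, $\int_0^1p_1\ge(1-\epsilon)/\bar d_v$.

Apply Lemma 3 to each block $[J,2J)$ of $p_1$ for which $J\ge4\bar d_v$ is a power of two. Keep the lower terms, of which there are fewer than $8\bar d_v$, and call the result $p$.

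At least half of the variables have degrees in $[2,2\bar d_v]$, and they carry at least a fraction $1/(2\bar d_v)$ of the edges. For each non-empty block, it follows that
$$u^{J/2}\preceq\bar d_vJ\hat\lambda\preceq(\bar d_v^2/\epsilon)\hat\lambda.$$
Taking $r=\lceil\log_2(20\bar d_v^2/\epsilon^2)\rceil$ gives $\pm(p-p_1)\preceq\epsilon\hat\lambda$. Define
$$\hat\lambda^\circ(u)=(1-2\epsilon)p(u)+\big(1-(1-2\epsilon)p(1)\big)u^N.$$

The recursions evaluate $\hat\lambda$ and $\hat\lambda'$ only on $[0,u_0]$, where $u_0=1-\hat\rho(1-\alpha)<1$. For large $N$, we have $u^N\preceq\epsilon\hat\lambda$ on this interval, and so $\hat\lambda^\circ\preceq\hat\lambda$ there. By monotonicity, the new iterates are bounded by the old ones, and success is preserved.

The new average degree is at most $\bar d_v/(1-2\epsilon)^2\le(1+\delta)\bar d_v$. There are $O(\ln(\bar d_v/\delta))$ blocks with at most $r$ terms each, which gives the stated count. ∎

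## Appendix III: Proof of Theorem 2

For $0\le\gamma<1$, let
$$c(\xi)=\frac{\Gamma(\xi-\gamma)}{\Gamma(1-\gamma)\Gamma(\xi+1)},\qquad p_0(u)=\sum_{j\ge2}c(j)u^j=\frac{1-(1-u)^\gamma}\gamma-u.$$
For $\gamma=0$, this means $p_0(u)=-\ln(1-u)-u$.

**Lemma 4.** *Let $L$ be large and $0\le\gamma\le1/L$. There is a polynomial $p$ with non-negative coefficients and at most $L^2/(2\pi^2)+O(L^{1.9})$ terms such that*
$$p\preceq p_0,\qquad p(1)\le L,\qquad\int_0^1(p_0-p)=O(Le^{-L}).$$

### A. Proof of Lemma 4

*Step 1: room for errors.* Put $T=e^L$. Since $c(j)=j^{-1}\prod_{l=1}^{j-1}(1-\gamma/l)$, we have $c(j)\le1/j$ always, and $c(j)\ge1/(3j)$ for $j\le T$. Also, $c(\xi)$ is a positive multiple of $\int_0^1v^{\xi-\gamma-1}(1-v)^\gamma dv$. Hence $|c(\xi)|\le2/\operatorname{Re}\xi$ for $\operatorname{Re}\xi\ge1$. Define
$$p_1=\sum_{j\ge2}c(j)e^{-j/T}u^j,\qquad S=\frac1{6T}\sum_{2\le j\le T}u^j.$$
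Comparing coefficients gives $p_1+S\preceq p_0$. Moreover, $p_1(1)\le L-1+o(1)$, $S(1)\le1/6$ and $\int_0^1S\le L/T$. The terms of $S$ with $J/2<j\le J$ show that, for integers $J$,
$$u^J\preceq\frac{24T}JS\qquad(2\le J\le T).\tag{3}$$

*Step 2: a smooth partition.* Put $A=L^{0.6}$ and $B=2\sqrt L$. Let $s_{-1}=-\infty$ and $s_i=L^{0.9}+iA$ for $i\ge0$, stopping at the first $s_i\ge L$. Define
$$\chi_i(\xi)=\frac1{\sqrt\pi}\int_{s_{i-1}}^{s_i}e^{-(\ln\xi-v)^2}dv,\qquad P_i(u)=\sum_{\substack{j\ge2\\ s_{i-1}-B\le\ln j\le s_i+B}}c(j)e^{-j/T}\chi_i(j)u^j.$$
Then $\sum_iP_i\preceq p_1$. For a given $j$, the omitted Gaussian mass lies in $\{|v-\ln j|>B\}\cup\{v>L\}$, so it is at most $e^{-4L}+e^{1/4}j/T$. Consequently,
$$\int_0^1\Big(p_0-\sum_iP_i\Big)\le\sum_{j\ge2}\frac{\min(1,3j/T)}{j^2}=O(L/T).$$
It remains to find $p$, with non-negative coefficients and few terms, such that $\pm(p-\sum_iP_i)\preceq S$.

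*Step 3: small exponents.* In $P_0$, keep the exponents 2 and 3, and apply Lemma 3 with $r=\lceil2L\rceil$ to the remaining $O(L^{0.9})$ dyadic blocks. This uses $O(L^{1.9})$ terms. By (3), each error $E$ satisfies $\pm E\preceq S/L$.

*Step 4: quadrature on perfect powers.* Fix $i\ge1$. Put $s=s_{i-1}$, $J=\lfloor e^{s-2B}\rfloor$ and $\theta=\pi/2-1/L$. With $\psi$ as in Lemma 3, let
$$\Phi(\xi)=c(\xi)e^{-\xi/T}\chi_i(\xi)\psi(\xi).$$
Let $\mathcal I=[s-B,s+A+B]$. If $|\arg\xi|\le\theta$ and $\ln|\xi|$ is within distance 1 of $\mathcal I$, then $\operatorname{Re}\xi\ge|\xi|/(2L)\ge J$ and $|\xi|/J\le e^{2A}$. Since $|\chi_i(\xi)|\le e^{\pi^2/4}\chi_i(|\xi|)$, it follows that
$$|\Phi(\xi)|\le CLe^{2A}\psi(J)\,\chi_i(|\xi|)/|\xi|.\tag{4}$$
If $\ln|\xi|$ is within distance 1 of an endpoint of $\mathcal I$, then also $\chi_i(|\xi|)\le e^{-3L}$.

For positive integers $b$ and $k$, set
$$\Sigma_{b,k}=\sum_{l\ge1:\ \ln(bl^k)\in\mathcal I}F(l),\qquad F(\omega)=\Phi(b\omega^k)\,bk\omega^{k-1}.$$
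For $\psi(\xi)=u^\xi$, this is a polynomial in $u$ with non-negative coefficients. For the other choice of $\psi$, it is the derivative of that polynomial. The case $b=k=1$ gives $P_i$.

Suppose that the sum runs from $l_-\ge2k$ to $l_+$, and let $\omega_\pm=l_\pm\pm\frac12$. Then $\ln(b\omega_\pm^k)$ lie within distance 1 of the endpoints of $\mathcal I$. Let $\Gamma_+$ and $\Gamma_-$ run from $\omega_-$ to $\omega_+$ along the upper and lower boundaries of $\{\omega_-\le|\omega|\le\omega_+,\ |\arg\omega|\le\theta/k\}$. The residue theorem gives
$$\Sigma_{b,k}-\int_{\omega_-}^{\omega_+}F=\int_{\Gamma_+}\frac{F(\omega)\,d\omega}{e^{-2\pi\mathrm i\omega}-1}+\int_{\Gamma_-}\frac{F(\omega)\,d\omega}{e^{2\pi\mathrm i\omega}-1}.$$
The circular arcs stay at distance at least $1/2$ from the integers, so the denominators are bounded away from zero there. On the rays, $|\operatorname{Im}\omega|\ge\omega_-\sin(\theta/k)\ge1$. Using (4) on the arcs, on the rays and to adjust the endpoints, we obtain
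$$\Big|\Sigma_{b,k}-\int_{\ln\xi\in\mathcal I}\Phi(\xi)\,d\xi\Big|\le e^{3A}\Big(e^{-3L}+e^{-2\pi\omega_-\sin(\theta/k)}\Big)\psi(J).\tag{5}$$

For $b=k=1$, the second exponential in parentheses is at most $e^{-3L}$. Now choose
$$k=\lceil L^{0.8}\rceil,\qquad\nu=\frac{L-s+5A}{\pi^2},\qquad b=\Big\lfloor\frac{e^{s-B}}{(k\nu)^k}\Big\rfloor,$$
and call the resulting polynomial $P_i^\circ$. Since $B+k\ln(k\nu)=o(s)$, we have $b\ge1$ and
$$(k\nu)^k\le e^{s-B}/b\le2(k\nu)^k.$$
Thus $l_-\ge k\nu\ge2k$ and $2\pi\omega_-\sin(\theta/k)\ge\pi^2\nu-O(1)$. Applying (5) to both sums, and then (3), gives
$$\pm(P_i^\circ-P_i)\preceq\frac{Ce^{s-2A}}Tu^J\preceq\frac SL.$$

*Step 5: counting.* The number of terms in $P_i^\circ$ is at most
$$1+2^{1/k}k\nu\big(e^{(A+2B)/k}-1\big)=\nu A\big(1+O(L^{-0.1})\big).$$
Summing over $i$ gives at most $\pi^{-2}\int_0^L(L-s)\,ds+O(L^{1.9})$. Let $p$ be the sum of all the modified pieces. Steps 3 and 4 make fewer than $L$ replacements in total, so $\pm(p-\sum_iP_i)\preceq S$. ∎

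### B. The ensembles

Apply Lemma 4 with $L'=L+2\ln L$ in place of $L$. The bound on the number of terms keeps its form, and $\int_0^1(p_0-p)=O(\delta/L)$.

In setting (S), take $\gamma=0$, $\hat\lambda=p/p(1)$ and checks of degree $d_c$. We have $p_0(1-y)+yp_0'(1-y)=-\ln y$. Since $p\preceq p_0$, the new value of $x$ in (1) is at most
$$\frac{-\ln y}{p(1)}\le\frac{-(d_c-1)\ln(1-\alpha)}{p(1)}\,x.$$
So SBB is successful whenever $\alpha<1-e^{-p(1)/(d_c-1)}$. Letting $d_c\to\infty$ and using $\int_0^1p_0=1/2$ gives
$$R(\lambda)\le\frac{\bar d_v}{p(1)}=\frac1{\int_0^1p}\le2(1+\delta).$$
The same inequality gives $\bar d_v=O(L)$.

In setting (G), take checks of degree $d_c=1+\lceil(L'+1)/\alpha\rceil$ and $\gamma=1/(d_c-1)$. Let $P=(1-\delta/4)\gamma(u+p)$, so that $P(1)\le\alpha$. Define
$$\alpha\hat\lambda(u)=P(u)+(\alpha-P(1))u^N.$$
For large $N$, we have $\alpha\hat\lambda(u)\le(1-\delta/8)(1-(1-u)^\gamma)$ on $[0,1-(1-\alpha)^{d_c-1}]$. Each step of the Genie recursion then multiplies $x$ by at most $1-\delta/8$. Since $\gamma\int_0^1(u+p_0)=1/d_c$,
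$$\frac{\bar d_v}{d_c}\le\frac\alpha{d_c\int_0^1P}\le(1+\delta)\alpha,$$
and again $\bar d_v=O(L)$. ∎

## Appendix IV: Proof of Theorem 3

Take $G$, $\tau$ and $h$ from Lemma 2. Write $D=D(\lambda)$ and $s_*=\ln(2\bar d_v)$. In parts A–D, we may assume $D\le L^2$ and $s_*\le L/\ln L$, since otherwise the first bound is immediate.

We show that, at most scales, $h$ behaves like a series in $1-y$ with positive coefficients. We then test $h-f$ against a functional that annihilates $f$.

### A. Regularity at most scales

Since $\ln G$ is convex, $\tau$ is convex and increasing, with $\tau(0)=0$. As $h$ is non-increasing and $f\le1$, (2) gives $h(y)\le1+\delta'/y$. Because $a<1$, it follows that
$$\tau(s)\le C\qquad\text{whenever }e^{-s}\ge C\delta'.\tag{6}$$
On the other hand,
$$1/\bar d_v\le\int_0^1\min(1,h)\le e^{-s_*}+\tau(s_*),$$
so $\tau(s_*)\ge e^{-s_*}$. Put $W=6\ln L$. Convexity now gives
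$$e^{-2s_*}\le\tau'(s)\le C/\ln L\qquad(s_*\le s\le L-W).\tag{7}$$

Let $\eta>0$ be a small absolute constant. Call $s\in[s_*+W,L-2W]$ *good* if $\tau'(s+W)\le(1+\eta)\tau'(s-W)$. By (7), the integral of $\ln\tau'(s+W)-\ln\tau'(s-W)$ over this interval is at most $4Ws_*$. Hence all points of $[0,L]$ outside a set of measure $O(Ws_*)$ are good.

**Lemma 5.** *Let $s$ be good and $b=\tau'(s)$. Then $H(\zeta)=h(e^{-\zeta})$ extends analytically to a neighborhood of the rectangle $|\operatorname{Re}\zeta-s|\le5\ln L$, $|\operatorname{Im}\zeta|\le\pi$. On this rectangle, $\operatorname{Re}H'\ge b/C$ and $|H'|\le Cb$.*

*Proof.* Fix a real $v$ with $|v-s|\le5\ln L$, and let $E(\xi)=e^vG(\tau(v)+\tau'(v)\xi)$. For real $|\sigma|\le10$, the function $E$ takes the value $e^{-\sigma}$ at
$$\frac{\tau(v+\sigma)-\tau(v)}{\tau'(v)}=\sigma(1+O(\eta)).$$
Since $G$ is a Laplace transform, $|E(\xi)|\le E(\operatorname{Re}\xi)$. Thus $E$ is analytic and bounded by $e^{10}$ on $|\operatorname{Re}\xi|<9$, and it is within $O(\eta)$ of $e^{-\xi}$ on $(-9,9)$.

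By Vitali's theorem, $-\ln E(\xi)$ is as close as we wish to $\xi$ on $|\xi|\le8$ once $\eta$ is small enough. It then has an analytic inverse on the disc of radius 4, with derivative within $1/10$ of one. This continues $\tau$ to $|\zeta-v|<4$, with $|\tau'(\zeta)/\tau'(v)-1|\le1/10$. The continuations for different $v$ agree on their overlaps.

Finally, $H'=e^{-a\tau}\tau'$. By (6) and (7), $\tau(v)\le C$ and $\tau(\zeta)-\tau(v)=O(1/\ln L)$. The bounds follow. ∎

### B. A local expansion

Fix a good $s$. Put $N=e^s\ge L^6$, $r_1=1/(NL^3)$ and $r_2=L^5/N$. By Lemma 5, $h$ continues to the annulus $r_1\le|y|\le r_2$ slit along the negative axis. The function $h_1=h-h(r_1)$ is $O(b)$ on the inner circle and $O(1)$ on the outer one. Its jump across the slit, divided by $2\pi\mathrm i$, is
$$V(r)=\pi^{-1}\operatorname{Im}H(-\ln r+\mathrm i\pi)\in[b/C,Cb].$$

As in singularity analysis [18], apply Cauchy's formula on this domain. For $r_1<y<r_2$,
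$$h(y)=\int_{r_1}^{r_2}\frac{V(r)\,dr}{r+y}+\frac1{2\pi\mathrm i}\int_{|\xi|=r_1}\frac{h_1(\xi)\,d\xi}{y-\xi}+\sum_{l\ge0}g_ly^l,\qquad|g_l|\le Cr_2^{-l}.\tag{8}$$
For $r_1<y\le1$, the two integrals sum to $\sum_{j\ge0}\mu_j(1-y)^j$, with real coefficients
$$\mu_j=\int_{r_1}^{r_2}\frac{V(r)\,dr}{(1+r)^{j+1}}+O\big(br_1(1-r_1)^{-j-1}\big).$$
Restricting this integral to $r\le1/(NL^2)$, or to $r\le1/N$, gives the first two of the following bounds. The third is immediate.
$$\mu_j\ge0\ \ (j\le NL^2),\qquad\mu_j\ge\frac b{CN}\ \ (N\le j\le eN),\qquad|\mu_j|\le Ce^{j/(2N)}\ \ (j\ge0).\tag{9}$$

Let $M=\lceil2L\rceil$. Define $h^*$ on $(r_1,1]$ by keeping only the terms $l<M$ in the last sum of (8). Then
$$|h^*-h|\le C\delta\ \ (r_1<y\le r_2/2),\qquad|h^*|\le CMe^{My/r_2}\ \ (r_2/2\le y\le1).\tag{10}$$

### C. The test function

For each degree $d$ of $\lambda$, take the pair $\{d-2,d-1\}$ if $d\ge3$, and $\{1,2\}$ otherwise. Let $Z$ be the multiset of these $2D$ positive integers. With $\beta=N/L^3$, define
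$$Q(\xi)=\Big(\frac N{\xi+N+\beta}\Big)^2\prod_{l=0}^{M-1}\frac{\xi-l}{\xi+l+2\beta}\prod_{l\in Z}\frac{\xi-l}{\xi+l+2\beta}.$$
Because $Z$ consists of pairs of consecutive integers, $0\le Q(j)\le1$ for all integers $j\ge0$. Every factor in the two products has modulus at most one on $\operatorname{Re}\xi\ge-\beta$. Laplace inversion along $\operatorname{Re}\xi=-\beta$ therefore gives
$$Q(j)=\int_0^\infty K(\sigma)e^{-j\sigma}d\sigma,\qquad|K(\sigma)|\le Ne^{-\beta\sigma}.$$

Put $y(\sigma)=1-e^{-\sigma-1/N}$, which exceeds $r_1$. Integration against $K$ sends $(1-y(\sigma))^j$ to $Q(j)e^{-j/N}$. It thus annihilates $f$ and all polynomials of degree below $M$. By (9), we may integrate term by term:
$$\sum_{j\ge0}\mu_jQ(j)e^{-j/N}=\int_0^\infty K(\sigma)\,(h^*-f)(y(\sigma))\,d\sigma.\tag{11}$$

Where $y(\sigma)\le r_2/2$, we have $d\sigma\le2\,dy$. By (2) and (10), this part of the integral is at most $CN\delta$ in absolute value. Elsewhere, $\sigma\ge r_2/3$ and $y(\sigma)\le2\sigma$. Since $2M/r_2\le\beta/2$, that part is at most $CL^4e^{-L^2/6}\le\delta$.

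On the left of (11), the terms with $j>NL^2$ have total absolute value at most $CNe^{-L^2/2}$. All other terms are non-negative. Keeping those with $N\le j\le eN$, and using (9) and (7), gives
$$\frac1N\sum_{N\le j\le eN}Q(j)\le\frac{CN\delta}b\le Ce^{s-L+2s_*}.\tag{12}$$

### D. Counting the degrees

For positive integers $j\notin Z$, let
$$U(j)=\sum_{l\in Z}\ln\frac{j+l}{|j-l|}\ge0.$$
This function does not depend on $s$. Since $D\le L^2$, $\beta=N/L^3$ and $N\ge L^6$, we have $Q(j)\ge e^{-U(j)}/C$ for $N\le j\le eN$.

Apply Markov's inequality to (12), and note that $|Z|\le N/L$. All but $2N/L$ of the integers in $[N,eN]$ then lie outside $Z$ and satisfy $U(j)\ge L-s-2s_*-\ln(CL)$. Hence, for every good $s$,
$$\sum_{\substack{e^s\le j\le e^{s+1}\\ j\notin Z}}\frac{U(j)}j\ge L-s-O(s_*+\ln L).$$
Integrate over the good $s$. Each $j$ occurs for a set of $s$ of measure at most one, so
$$\sum_{j\notin Z}\frac{U(j)}j\ge\frac{L^2}2-O(LWs_*).\tag{13}$$

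For fixed $l$, the function $x^{-1}\ln\frac{x+l}{|x-l|}$ increases on $(0,l)$ and decreases on $(l,\infty)$. Its sum over positive integers $j\ne l$ is therefore at most its integral over $(0,\infty)$, which is $\pi^2/2$. Thus the left side of (13) is at most $\pi^2D$. This proves the first bound.

### E. The bound for unrestricted average degree

For a function $F$ and $0<y\le1/4$, let
$$\Delta_F(y)=\int_{1/2}^1[F(yv)-F(2yv)]\,dv.$$
By (2), $|\Delta_h(y)-\Delta_f(y)|\le\delta'/y$. Convexity of $\tau$ and (6) give
$$\Delta_h(y)\le C\Delta_h(\epsilon y)\qquad(0<\epsilon\le1,\ \epsilon y\ge C\delta'),\tag{14}$$
with constants independent of $\epsilon$.

Write $f=\sum_j\hat\lambda_jf_j$, where $\hat\lambda_j=(j+1)\lambda_{j+1}/\bar d_v$ and $f_j(y)=\Pr[\mathrm{Bin}(j,y)<t]$. Since $f\le h$ forces $f(1)=0$, only indices $j\ge t$ occur. We have $-f_j'(y)=t\binom jty^{t-1}(1-y)^{j-t}$. So $\Delta_{f_j}(y)$ is within constant factors of $(jy)^t$ when $jy\le1/4$. For all $y$, it lies between $0$ and $t/((j+1)y)$.

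Fix a degree $d=J+1$ of $\lambda$. Put $y=1/(4J)$ and
$$X=\sum_{j\le J}\hat\lambda_j(j/J)^t\ge J\lambda_d/\bar d_v.$$
If (14) applies, these estimates give
$$X\le C\epsilon X+\frac{CJ}{\epsilon\bar d_v}\Big(\delta+\sum_{d'>d}\lambda_{d'}\Big).$$
Fixing $\epsilon$ small enough, we obtain
$$\lambda_d\le C\Big(\delta+\sum_{d'>d}\lambda_{d'}\Big).\tag{15}$$
If (14) does not apply, then $y\le C\delta/\bar d_v$. In that case $\lambda_d\le\bar d_v/d\le C\delta$, so (15) still holds.

Applying (15) from the largest degree downward gives $1+\delta\le(1+C)^D\delta$. Hence $D\ge L/\ln(1+C)$. ∎
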